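# Accelerated Uzawa methods without function values: asymptotically sharp bounds for the dual residual and the infeasibility

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Uzawa methods for linearly constrained strongly convex problems that have a saddle point. The modulus $\sigma$ is unknown, the $x$-subproblems are solved exactly, and no function value is used. Let $L=\|A\|^2/\sigma$, let $R$ be the initial distance to an optimal multiplier, and let the first trial step size be at least $1/L$. We construct a one-parameter family of methods with a joint bound for the dual residual and the infeasibility. After $N$ subproblems, one member has dual residual at most $(1+o(1))LR^2/N^2$, where the estimate of Tao and Yuan has leading constant 16. Another member, whose horizon is fixed in advance, has infeasibility at most $(\pi+o(1))LR/N^2$. For every value of the parameter, the joint bound is asymptotically optimal in high dimension among deterministic methods that access the objective and its domain only through the subproblem, even if they know $\sigma$ and receive function values.

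*Key words and phrases.* Convex optimization, Uzawa method, acceleration, infeasibility, optimal constant, black-box oracle.

## 1. Introduction

The model studied in this paper is

$$\min\{f(x):\ Ax=b\ (\text{or }Ax\le b),\ x\in\mathcal X\}.\tag{1.1}$$

Here $f:\mathbb R^n\to\mathbb R$ is strongly convex with an unknown modulus $\sigma$, the matrix $A\in\mathbb R^{m\times n}$ is nonzero, and $\mathcal X$ is closed and convex. Put $\Lambda=\mathbb R^m$ for equality constraints and $\Lambda=\mathbb R^m_+$ for inequality constraints. For $\lambda\in\mathbb R^m$, define

$$\mathcal L(x,\lambda)=f(x)+\lambda^\top(Ax-b),\qquad x(\lambda)=\arg\min_{x\in\mathcal X}\mathcal L(x,\lambda),\qquad G(\lambda)=\mathcal L(x(\lambda),\lambda).$$

We assume that $\mathcal L$ has a saddle point $(x^*,\lambda^*)$ on $\mathcal X\times\Lambda$. With $\lambda^0\in\Lambda$ the starting point and $P_\Lambda$ the Euclidean projection, we write

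$$G^*=G(\lambda^*),\qquad L=\|A\|^2/\sigma,\qquad R=\|\lambda^0-\lambda^*\|,\qquad \nu(x)=\|P_\Lambda(Ax-b)\|.$$

Thus $\nu(x)$ is the norm of the constraint violation. We measure the cost of a method by the number $N$ of *subproblems*, that is, evaluations of $x(\lambda)$.

The Uzawa method [1] is the iteration $\lambda^{k+1}=P_\Lambda[\lambda^k+\beta(Ax(\lambda^k)-b)]$. Tao and Yuan [19] combined it with the acceleration schemes of [15, 20] and with a step size criterion that uses neither $\sigma$, nor $\|A\|$, nor function values. Their main result [19, Theorems 4.1 and 4.2] is

$$G^*-G(\tilde\lambda^k)\le\frac{2R^2}{\beta_{\min}(k+1)^2},\tag{1.2}$$

where $\beta_{\min}$ is a lower bound for the accepted step sizes. If $G$ is quadratic with Hessian $-LI$, their criterion forces $\beta_{\min}\le1/(2L)$. Each iteration also needs at least two subproblems. The worst-case guarantee provided by (1.2) is therefore at best about $16LR^2/N^2$.

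Better constants are available with more information. For unconstrained smooth convex minimization with known $L$, the optimized gradient method [9, 13] has leading constant 1, which Drori [7] proved optimal. The proximal extensions in [12, 21] also use $L$. Drori and Taylor [8] dispense with $L$ by performing an exact line search at each iteration. Backtracking with function values is standard for FISTA [3]. Park and Ryu [18] developed it for unconstrained optimized methods, with an extra error term whenever the estimate of $L$ increases. On the primal side, $O(1/N)$ bounds for the distance to $x^*$ appear in [4], and $O(1/N^2)$ bounds for the infeasibility of averaged iterates appear in [6, 14]. We are not aware of an earlier determination of the best constant for the infeasibility, even with $\sigma$ known.

Our purpose is to replace (1.2) by a sharp estimate that also controls the infeasibility, using only the information allowed in [19]. For $\varphi\in[0,\pi/2]$, let

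$$\alpha(\varphi)=\frac{\sin^2\varphi}{\varphi^2},\qquad \omega(\varphi)=\frac1{\varphi^2}\int_0^\varphi\sin^2t\,dt,\qquad \alpha(0)=1,\quad\omega(0)=0.$$

For each $\varphi$ we construct a method that, started from any fixed trial step size $\beta_0\ge1/L$, returns $\hat\lambda\in\Lambda$ and $\hat x\in\mathcal X$ with

$$\alpha(\varphi)\big(G^*-G(\hat\lambda)\big)+\omega(\varphi)^2\frac{N^2}{L}\,\nu(\hat x)^2\le(1+o(1))\frac{LR^2}{N^2}.\tag{1.3}$$

The choice $\varphi=0$ lowers the constant 16 to 1, and it also gives the optimal constant for the distance to $x^*$. The choice $\varphi=\pi/2$ gives $\nu(\hat x)\le(\pi+o(1))LR/N^2$. For every $\varphi$ we prove a matching lower bound for deterministic methods, using equality constrained instances with $m=2N+2$.

The improvement is asymptotic: the $o(1)$ term is $O(N^{-1/4}\log N)$, with a large unoptimized constant. For $\varphi>0$, the horizon must be chosen beforehand.

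Two ideas are involved. First, optimized methods rely on an inequality that contains function values and cannot be checked from two gradients. We arrange many Uzawa steps so that these values telescope to a single difference, which a few extra subproblems estimate well enough. Second, we keep two auxiliary multiplier sequences and gradually rotate the update from one to the other. The second sequence bounds the infeasibility.

Section 2 collects standard facts. Section 3 develops the multi-step stage and its acceptance criterion, and Section 4 combines the stages to prove (1.3). The lower bounds are in Section 5, and conclusions are in Section 6.

## 2. Preliminaries

From now on, $F=-G$ and $g(\lambda)=b-Ax(\lambda)$.

**Lemma 2.1.** *The function $F$ is convex and differentiable on $\mathbb R^m$, and $\nabla F=g$ is $L$-Lipschitz. For all $\lambda,\mu\in\mathbb R^m$,*

$$\mathcal L(x(\mu),\lambda)=-F(\mu)+\langle g(\mu),\mu-\lambda\rangle,\tag{2.1}$$

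$$F(\mu)-F(\lambda)\le\langle g(\mu),\mu-\lambda\rangle-\tfrac1{2L}\|g(\mu)-g(\lambda)\|^2.\tag{2.2}$$

*Proof.* For the first assertion see [17, Theorem 1] or [19, Lemma 2.1]. Identity (2.1) follows from the definitions, and (2.2) is in [16, Theorem 2.1.5]. □

**Lemma 2.2.** *If $z^+=P_\Lambda(z-r)$ and $\lambda\in\Lambda$, then $\langle z-r-z^+,\lambda-z^+\rangle\le0$. Equivalently,*

$$\langle r,z^+-\lambda\rangle\le\tfrac12\|z-\lambda\|^2-\tfrac12\|z^+-\lambda\|^2-\tfrac12\|z^+-z\|^2.\tag{2.3}$$

*Proof.* This is the optimality condition of the projection. □

**Lemma 2.3.** *For $x\in\mathcal X$ and $\lambda\in\Lambda$,*

$$\tfrac\sigma2\|x-x^*\|^2\le\mathcal L(x,\lambda^*)-G^*,\qquad \tfrac\sigma2\|x(\lambda)-x^*\|^2\le G^*-G(\lambda).$$

*Proof.* Use the strong convexity of $\mathcal L(\cdot,\lambda^*)$ and $\mathcal L(\cdot,\lambda)$ at their minimizers, together with $\mathcal L(x^*,\lambda)\le G^*$. □

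## 3. A multi-step Uzawa stage with a computable acceptance criterion

The following procedure takes $k$ steps with one trial step size $\beta$ and then tests all of them at once.

---

**Algorithm 1: A stage of length $k$**

**Input.** An integer $k\ge1$, a point $y\in\Lambda$ with $x(y)$ known, a point $z\in\mathbb R^m$, and numbers $T>0$ and $\beta\in(0,4T]$.

**Initialization.** Set $\delta=1/(2\sqrt k)$, $\rho=1-\delta$, and

$$a_1=\sqrt{\beta T},\qquad a_2=\dots=a_k=\sqrt{2\rho\beta T},\qquad a_{k+1}=0.$$

Set $t_i=T+a_1+\dots+a_i$, $S=t_k-T$, $\mu_0=y$, $z_0=P_\Lambda(z)$ and $p_0=0$.

**Step 1.** For $i=1,\dots,k+1$, compute

$$\mu_i=\frac{t_{i-1}\mu_{i-1}+a_iz_{i-1}-\beta Tp_{i-1}}{t_i},\qquad g_i=g(\mu_i),\tag{3.1}$$

and, if $i\le k$, set $z_i=P_\Lambda(z_{i-1}-a_ig_i)$ and $p_i=(z_{i-1}-z_i)/a_i$. Record $\Delta=\max_{0\le i\le k}\|z_i-z\|$ and

$$J=\sum_{i=1}^{k+1}(t_{i-1}-T)\langle g_i,\mu_i-\mu_{i-1}\rangle+\sum_{i=1}^k\Big(a_i\langle g_i,\mu_i-z_i\rangle-\tfrac12\|z_i-z_{i-1}\|^2\Big).$$

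**Step 2.** Put $d=\mu_{k+1}-y$ and $\psi(t)=\langle g(y+td),d\rangle$. Let $q$ be the least positive integer with $400k^5t_k\rho^{2q}\le\beta$. Compute

$$I=\sum_{l=1}^q(\rho^{l-1}-\rho^l)\psi(\rho^l)+\rho^q\psi(0),\qquad E=\rho^q\big(\psi(\rho^q)-\psi(0)\big).$$

**Step 3.** With $\theta=\rho T/(T+\delta S)$, set

$$w=\theta S,\qquad y^+=y+\rho d,\qquad z^+=(1-\theta)z_0+\theta z_k,\qquad x^+=\frac1S\sum_{i=1}^ka_i\,x(\mu_i),$$

$$D=\theta(TI+t_kE+J)-\tfrac12\theta(1-\theta)\|z_k-z_0\|^2-\tfrac12\|z_0-z\|^2.$$

The stage is *accepted* if

$$D\le\frac{\|y-z\|^2}{200k^5}-\frac{\Delta^2}{80k^2}.\tag{3.2}$$

---

*Remark* 3.1. A stage solves $k+1+q$ subproblems, one of which gives $x(y^+)$. It stores a fixed number of vectors and evaluates neither $f$ nor $G$.

*Remark* 3.2. Step 1 is a variant of the optimized gradient method [13] with frozen coefficients. As in [2, 20], the projection acts on the auxiliary sequence. The sum $I$ is a truncated Jackson integral [11]. Keeping only a fraction of the step is related to the momentum damping of [5], and inequality (3.5) below has the form used for accelerated proximal point steps [10].

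We need three lemmas. The first holds for every $\beta$.

**Lemma 3.1.** *The point $\mu_{k+1}$ is a convex combination of $y,z_0,\dots,z_k$. For all $\lambda\in\Lambda$,*

$$S\big(\mathcal L(x^+,\lambda)+F(\mu_{k+1})\big)\le J+\tfrac12\|z_0-\lambda\|^2-\tfrac12\|z_k-\lambda\|^2.\tag{3.3}$$

*Proof.* Multiplying (3.1) by $t_i$ and summing gives

$$t_k\mu_{k+1}=Ty+\sum_{i=1}^k\Big[\Big(a_i-\frac{\beta T}{a_i}\Big)z_{i-1}+\frac{\beta T}{a_i}z_i\Big].$$

The coefficients sum to $t_k$. They are nonnegative because $2\rho\ge1$ implies $a_i^2\ge\beta T$ for $i\le k$.

By the convexity of $f$ and (2.1), the left side of (3.3) is at most

$$SF(\mu_{k+1})-\sum_{i=1}^ka_iF(\mu_i)+\sum_{i=1}^ka_i\langle g_i,\mu_i-\lambda\rangle.$$

The first two terms together equal $\sum_{i=1}^{k+1}(t_{i-1}-T)(F(\mu_i)-F(\mu_{i-1}))$. By convexity, this is at most the first sum in $J$. In the last term, write $\mu_i-\lambda=(\mu_i-z_i)+(z_i-\lambda)$ and apply (2.3) with $r=a_ig_i$. Summation gives (3.3). □

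**Lemma 3.2.** *If $\beta\le1/L$, then*

$$T\big(F(\mu_{k+1})-F(y)\big)+J\le-\frac\delta2\sum_{i=2}^k\|z_i-z_{i-1}\|^2.\tag{3.4}$$

*Proof.* Put $n_i=p_i-g_i$ and $e_i=\langle g_i,p_i\rangle-\frac12\|p_i\|^2$. By Lemma 2.2, $\langle n_i,\lambda-z_i\rangle\le0$ for all $\lambda\in\Lambda$. The choice $\lambda=z_{i-1}$ gives $e_i\ge\frac12\|p_i\|^2$. For $i<k$, the choice $\lambda=z_{i+1}$ gives $\langle n_i,p_{i+1}\rangle\ge0$, and hence

$$\tfrac12\|g_{i+1}+n_i\|^2\ge\langle g_{i+1}+n_i,p_{i+1}\rangle-\tfrac12\|p_{i+1}\|^2\ge e_{i+1}.$$

From (2.2) we have

$$F(\mu_{k+1})-F(y)\le\sum_{i=1}^{k+1}\langle g_i,\mu_i-\mu_{i-1}\rangle-\frac\beta2\sum_{i=1}^k\|g_{i+1}-g_i\|^2.$$

From (3.1) we have $t_k(\mu_{k+1}-\mu_k)=-\beta Tp_k$ and

$$t_{i-1}(\mu_i-\mu_{i-1})+a_i(\mu_i-z_i)=a_i^2p_i-\beta Tp_{i-1}\qquad(1\le i\le k).$$

The left side of (3.4) is therefore at most

$$\begin{aligned}
&\sum_{i=1}^k\Big[a_i^2e_i-\beta T\langle g_{i+1},p_i\rangle-\frac{\beta T}2\|g_{i+1}-g_i\|^2\Big]\\
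&\qquad=\sum_{i=1}^k\Big[(a_i^2-\beta T)e_i-\frac{\beta T}2\|g_{i+1}+n_i\|^2\Big]\\
&\qquad\le\sum_{i=2}^k(a_i^2-2\beta T)e_i\le-\delta\beta T\sum_{i=2}^k\|p_i\|^2.
\end{aligned}$$

Since $\|z_i-z_{i-1}\|^2\le2\beta T\|p_i\|^2$, the assertion follows. □

The geometric grid in Step 2 lets the same sum serve as a lower estimate at $\mu_{k+1}$ and, up to $E$, as an upper estimate at $y^+$.

**Lemma 3.3.** *We have*

$$I\le F(\mu_{k+1})-F(y),\qquad F(y^+)-F(y)\le\rho(I+E),\qquad 0\le E\le L\rho^{2q}\|d\|^2.$$

*Proof.* The function $\psi$ is the derivative of $t\mapsto F(y+td)$. It is nondecreasing and $L\|d\|^2$-Lipschitz, which gives the bounds on $E$. The number $I$ is a left Riemann sum of $\psi$ on $[0,1]$, which gives the first inequality. Finally,

$$\int_0^\rho\psi(t)\,dt\le\sum_{l=1}^q(\rho^l-\rho^{l+1})\psi(\rho^l)+\rho^{q+1}\psi(\rho^q)=\rho(I+E).\qquad\square$$

**Theorem 3.1.** *The output of Algorithm 1 satisfies $y^+\in\Lambda$, $x^+\in\mathcal X$ and, for all $\lambda\in\Lambda$,*

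$$(T+w)F(y^+)-TF(y)+w\mathcal L(x^+,\lambda)+\tfrac12\|z^+-\lambda\|^2-\tfrac12\|z-\lambda\|^2\le D.\tag{3.5}$$

*If $\beta\le1/L$, the stage is accepted.*

*Proof.* The inclusions follow from Lemma 3.1 and convexity. The definition of $\theta$ gives $\rho(T+w)=\theta t_k$. By Lemma 3.3,

$$(T+w)\big(F(y^+)-F(y)\big)+w\big(F(y)-F(\mu_{k+1})\big)\le\theta t_k(I+E)-\theta SI=\theta(TI+t_kE).$$

Add $\theta$ times (3.3), and use

$$\theta\big(\|z_0-\lambda\|^2-\|z_k-\lambda\|^2\big)=\|z_0-\lambda\|^2-\|z^+-\lambda\|^2-\theta(1-\theta)\|z_k-z_0\|^2.$$

Since (2.3) with $r=0$ gives $\|z_0-\lambda\|^2\le\|z-\lambda\|^2-\|z_0-z\|^2$, we obtain (3.5).

Now let $\beta\le1/L$. Lemmas 3.2 and 3.3, together with $1-\theta\ge\delta$, give

$$D\le t_kE-\frac{\theta\delta}2\Big[\sum_{i=2}^k\|z_i-z_{i-1}\|^2+\|z_k-z_0\|^2+\|z_0-z\|^2\Big].$$

The $k+1$ norms in the bracket sum to at least $\Delta$, so the bracket is at least $\Delta^2/(k+1)$. From $\beta\le4T$ we get $\delta S/T\le\sqrt{2k}$, and thus $\theta\ge1/(5\sqrt k)$. Consequently $D\le t_kE-\Delta^2/(40k^2)$.

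Lemma 3.1 gives $\|d\|\le\|y-z\|+\Delta$. By Lemma 3.3 and the choice of $q$,

$$t_kE\le\frac{\|d\|^2}{400k^5}\le\frac{\|y-z\|^2+\Delta^2}{200k^5}.$$

This proves (3.2). □

## 4. Accelerated Uzawa methods with asymptotically optimal constants

### 4.1. An algorithmic framework

Let $0\le\varphi_1\le\varphi_2\le\dots<\pi/2$, and write $c_k=\cos\varphi_k$, $s_k=\sin\varphi_k$ and $\rho_k=1-1/(2\sqrt k)$.

---

**Algorithm 2: Accelerated Uzawa method with rotating weights**

**Step 0.** Take $\lambda^0\in\Lambda$ and $\beta_0>0$, and set $x^0=x(\lambda^0)$. Let $T_1$ be the first of $\beta_0,\beta_0/2,\beta_0/4,\dots$ for which $\lambda^1=P_\Lambda[\lambda^0-T_1g(\lambda^0)]$ satisfies

$$T_1\langle g(\lambda^1)-g(\lambda^0),\lambda^1-\lambda^0\rangle\le\tfrac12\|\lambda^1-\lambda^0\|^2.\tag{4.1}$$

Set $v^1=\lambda^1$, $u^1=0$, $W_1=0$ and $\bar\beta=\min\{\beta_0,4T_1\}$.

**Step $k$** ($k=1,\dots,K-1$).

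- Put $z^k=v^k+(s_k/c_k)u^k$. Run Algorithm 1 with length $k$ and $(y,z,T,\beta)=(\lambda^k,\,z^k,\,T_k/c_k^2,\,\rho_k\bar\beta)$.
- If the stage is not accepted, replace $\bar\beta$ by $\rho_k\bar\beta$ and run it again.
- Denote by $x^k,w_k,\Delta_k,D_k$ the quantities $x^+,w,\Delta,D$ of the accepted stage. Set $\lambda^{k+1}=y^+$ and

$$\begin{aligned}v^{k+1}&=v^k+c_k^2(z^+-z^k),&\qquad T_{k+1}&=T_k+c_k^2w_k,\\ u^{k+1}&=u^k+c_ks_k(z^+-z^k),&\qquad W_{k+1}&=W_k+c_ks_kw_k.\end{aligned}$$

**Output.** The multiplier $\lambda^K$ and the averages

$$\bar x^K=\frac1{T_K}\Big(T_1x^0+\sum_{k=1}^{K-1}c_k^2w_kx^k\Big),\qquad \tilde x^K=\frac1{W_K}\sum_{k=1}^{K-1}c_ks_kw_kx^k,$$

with $\tilde x^K=\bar x^K$ if $W_K=0$.

---

*Remark* 4.1. We assume that $\beta_0\ge1/L$ and put $\kappa=\beta_0L$. This requires no knowledge of $L$, since any quotient $\|\lambda-\mu\|/\|g(\lambda)-g(\mu)\|$ with nonzero denominator will do. For a smaller $\beta_0$, the results of this section hold with $\sigma$ decreased so that $L=1/\beta_0$.

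*Remark* 4.2. Step 0 is one iteration of [19, Algorithm 1]. Criterion (4.1) holds whenever $T_1\le1/(2L)$, so $1/(4L)\le T_1\le\beta_0$ and initially $\bar\beta\ge1/L$. Every call of Algorithm 1 has $\beta\le4T_1\le4T$. By Theorem 3.1, only step sizes above $1/L$ are rejected. Hence $\bar\beta\ge1/L$ throughout, and every step terminates.

An accepted stage may have $D_k>0$, but the earlier stages compensate for it.

**Lemma 4.1.** *We have $\sum_{k=1}^{K-1}c_k^2D_k\le0$.*

*Proof.* Let $P_k=\sum_{l<k}c_l\Delta_l$. In Step $k$, the pair $(v,u)\in\mathbb R^{2m}$ moves by $c_k\|z^+-z^k\|\le c_k\Delta_k$. Therefore $\|(v^k-\lambda^1,u^k)\|\le P_k$, and

$$c_k\|z^k-\lambda^1\|=\|c_k(v^k-\lambda^1)+s_ku^k\|\le P_k.$$

The inner points $z_0,\dots,z_k$ of the accepted stage thus lie within $P_{k+1}/c_k$ of $\lambda^1$. By Lemma 3.1, $\lambda^{k+1}$ is a convex combination of these points and $\lambda^k$. Since $c_k$ is nonincreasing, induction gives $\|\lambda^k-\lambda^1\|\le P_k/c_k$ for $k<K$. Hence $c_k\|\lambda^k-z^k\|\le2P_k$.

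Put $Q=\sum_{k<K}(c_k\Delta_k/k)^2$. The Cauchy–Schwarz inequality gives $P_k^2\le k^3Q/3$. By (3.2),

$$\sum_{k<K}c_k^2D_k\le\sum_{k<K}\frac{4P_k^2}{200k^5}-\frac Q{80}\le\Big(\frac{\pi^2}{900}-\frac1{80}\Big)Q\le0.\qquad\square$$

**Theorem 4.1.** *For all $\lambda\in\Lambda$, the output of Algorithm 2 satisfies*

$$T_K\big(\mathcal L(\bar x^K,\lambda)-G(\lambda^K)\big)+\tfrac12W_K^2\,\nu(\tilde x^K)^2\le\tfrac12\|\lambda^0-\lambda\|^2.\tag{4.2}$$

*Proof.* By (2.1) and convexity,

$$\mathcal L(x^0,\lambda)+F(\lambda^1)\le\langle g(\lambda^1)-g(\lambda^0),\lambda^1-\lambda^0\rangle+\langle g(\lambda^0),\lambda^1-\lambda\rangle.$$

With (4.1) and (2.3), this gives

$$T_1\big(\mathcal L(x^0,\lambda)+F(\lambda^1)\big)+\tfrac12\|v^1-\lambda\|^2\le\tfrac12\|\lambda^0-\lambda\|^2.\tag{4.3}$$

Next, consider the identity

$$\|v-\lambda\|^2+\|u\|^2=\|c_k(v-\lambda)+s_ku\|^2+\|c_ku-s_k(v-\lambda)\|^2.$$

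In Step $k$, the first vector on the right changes from $c_k(z^k-\lambda)$ to $c_k(z^+-\lambda)$, and the second does not change. Multiply (3.5) by $c_k^2$, sum over $k$, add (4.3), and apply Lemma 4.1. The result is

$$T_1\mathcal L(x^0,\lambda)+\sum_{k=1}^{K-1}c_k^2w_k\mathcal L(x^k,\lambda)-T_KG(\lambda^K)+\tfrac12\|v^K-\lambda\|^2+\tfrac12\|u^K\|^2\le\tfrac12\|\lambda^0-\lambda\|^2.\tag{4.4}$$

By convexity, the first two terms add up to at least $T_K\mathcal L(\bar x^K,\lambda)$.

It remains to show that $W_K\nu(\tilde x^K)\le\|u^K\|$. For $e\in\Lambda$, put $\lambda=te$ in (3.5), divide by $t$, and let $t\to\infty$. This gives

$$w_k\langle Ax^k-b,e\rangle\le\langle z^+-z^k,e\rangle.$$

Multiplying by $c_ks_k$ and summing, we get $W_K\langle A\tilde x^K-b,e\rangle\le\langle u^K,e\rangle$. For $e=P_\Lambda(A\tilde x^K-b)$, the left side equals $W_K\|e\|^2$, and the claim follows. □

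### 4.2. Specification of the angles

Given $K\ge2$ and $\varphi\in[0,\pi/2]$, we choose

$$\varphi_k=\varphi k^2/K^2,\qquad k=1,\dots,K-1,\tag{4.5}$$

and put $M=K^2/2$. In this subsection, all constants implied by $O(\cdot)$ are absolute.

**Lemma 4.2.** *There is an absolute constant $C$ such that, under (4.5),*

$$2LT_K\ge\frac{\alpha(\varphi)M^2}{1+C/\sqrt K},\qquad LW_K\ge\frac{\omega(\varphi)M^2}{1+C/\sqrt K}.$$

*Proof.* Let $\tau_k=\sqrt{2LT_k}$. This sequence is increasing, and $\tau_1\ge1/\sqrt2$. In Step $k$ we have $T=T_k/c_k^2$ and $\beta\ge\rho_k/L$, so

$$S\ge(k-\tfrac12)\sqrt{2\rho_k\beta T}\ge\frac{\rho_k(k-\frac12)\tau_k}{Lc_k}.$$

The quantity $w_k=\rho_kS/(1+\delta S/T)$ is increasing in $S$. Substituting the lower bound for $S$ gives

$$Lc_kw_k\ge\tau_kr_k,\qquad\text{where}\quad r_k=\frac{\rho_k^2(k-\frac12)}{1+\sqrt k/\tau_k}.$$

Consequently,

$$\tau_{k+1}^2\ge\tau_k^2+2c_k\tau_kr_k,\qquad LW_K\ge\sum_{k<K}s_k\tau_kr_k.\tag{4.6}$$

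We first establish the right orders of magnitude. We have $r_k\ge\min\{k,\tau_k\}/16$. For $k\le K/2$ we also have $c_k\ge1/2$, and then (4.6) gives

$$\tau_{k+1}\ge\tau_k+\min\{k,\tau_k\}/64.$$

With $\gamma_0=1/(\sqrt2\cdot129^2)$, it follows that $\tau_k\ge\gamma_0k^2$ for $k\le K/2+1$. Indeed, this holds by monotonicity for $k\le129$, and the induction continues because $\min\{k,\gamma_0k^2\}/64\ge\gamma_0(2k+1)$ for $k\ge129$. Hence

$$\tau_k\ge\tau_{\lceil k/2\rceil}\ge\gamma_0k^2/4\qquad(1\le k\le K).\tag{4.7}$$

Moreover, $s_k\ge2\varphi k^2/(\pi K^2)$ and

$$4/\pi^2\le\alpha(\varphi)\le1,\qquad 4\varphi/(3\pi^2)\le\omega(\varphi)\le\varphi/3.\tag{4.8}$$

By (4.6) and (4.7), $2LT_K$ and $LW_K$ are therefore at least an absolute positive constant times $\alpha(\varphi)M^2$ and $\omega(\varphi)M^2$, respectively. It thus suffices to treat large $K$.

By (4.7), $k-O(\sqrt k)\le r_k\le k$. Applying $\sqrt{1+2t}\ge1+t-t^2/2$ in (4.6), we get

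$$\tau_{k+1}\ge\tau_k+kc_k-O(\sqrt k).$$

Let $H(t)=\int_0^tr\cos(\varphi r^2/K^2)\,dr$. This equals $(M/\varphi)\sin(\varphi t^2/K^2)$ if $\varphi>0$, and $t^2/2$ if $\varphi=0$. The integrand has derivative $O(1)$ on $[0,K]$, so summation gives

$$\tau_k\ge H(k)-O(K^{3/2}).$$

Since $H(K)=M\sqrt{\alpha(\varphi)}$, the first assertion follows from (4.8).

We also obtain $\tau_kr_k\ge kH(k)-O(K^{5/2})$. The function $tH(t)\sin(\varphi t^2/K^2)$ has derivative $O(\varphi K^2)$ on $[0,K]$, and $s_k\le\varphi$. Thus

$$LW_K\ge\int_0^KtH(t)\sin(\varphi t^2/K^2)\,dt-O(\varphi K^{7/2})=\omega(\varphi)M^2-O(\varphi K^{7/2}).$$

The second assertion follows from (4.8). □

**Lemma 4.3.** *Let $\ell=\ln(2\kappa K)$. Under (4.5), Algorithm 2 solves at most $M+O(K^{3/2}\ell+K\ell^2)$ subproblems, including those of rejected stages.*

*Proof.* Step 0 needs at most $2+\log_2(4\kappa)$ subproblems. Each rejection multiplies $\bar\beta\in[1/L,\beta_0]$ by at most $e^{-1/(2\sqrt K)}$, so there are at most $2\sqrt K\ln\kappa$ rejections.

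In any stage of length $k$ we have $\sqrt{t_k}\le\sqrt{T_k}/c_k+k\sqrt{\beta_0}$. The accepted stage has $T_{k+1}\le c_k^2t_k$, so $T_k\le\beta_0k^4$ by induction. Since $c_k\ge\sin(\pi/(2K))\ge1/K$, it follows that $t_k\le4\beta_0K^6$. Together with $\beta\ge1/(2L)$, this gives

$$q\le1+\sqrt K\ln(3200\kappa K^{11})=O(\sqrt K\ell).$$

The accepted stages therefore cost at most $\sum_{k<K}(k+1)+O(K^{3/2}\ell)$. Each rejected stage costs at most $K+O(\sqrt K\ell)$. □

We can now state the main result.

**Theorem 4.2.** *There is an absolute constant $C$ with the following property. Let $\beta_0\ge1/L$, $K\ge2$ and $\varphi\in[0,\pi/2]$, and define*

$$1+\eta=\Big(1+\frac{C\ln(2\kappa K)}{\sqrt K}\Big)^2,\qquad N=(1+\eta)\frac{K^2}2.$$

*Then Algorithm 2 with the angles (4.5) solves at most $N$ subproblems, and*

$$\alpha(\varphi)\big(\mathcal L(\bar x^K,\lambda^*)-G(\lambda^K)\big)+\omega(\varphi)^2\frac{N^2}L\,\nu(\tilde x^K)^2\le(1+\eta)^6\,\frac{LR^2}{N^2}.\tag{4.9}$$

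*Proof.* For $C$ large enough, the count follows from Lemma 4.3. Lemma 4.2 and $M=N/(1+\eta)$ give

$$2LT_K\ge\frac{\alpha(\varphi)N^2}{(1+\eta)^3},\qquad LW_K\ge\frac{\omega(\varphi)N^2}{(1+\eta)^3}.$$

Insert these bounds in (4.2) with $\lambda=\lambda^*$, noting that $\mathcal L(\bar x^K,\lambda^*)\ge G^*\ge G(\lambda^K)$. □

For fixed $\kappa$ we have $\eta=O(N^{-1/4}\log N)$, so (4.9) implies (1.3).

### 4.3. Algorithm 2 with $\varphi=0$

In this case the iterates do not depend on $K$. No horizon has to be chosen, and the following bounds hold after every stage.

**Corollary 4.1.** *In the setting of Theorem 4.2 with $\varphi=0$,*

$$G^*-G(\lambda^K)\le(1+\eta)^6\frac{LR^2}{N^2},\qquad \Big\|\frac{\bar x^K+x(\lambda^K)}2-x^*\Big\|\le(1+\eta)^3\frac{\|A\|R}{\sigma N}.$$

*Proof.* The first bound follows directly from (4.9). By convexity and Lemma 2.3, the squared distance in the second is at most $(\mathcal L(\bar x^K,\lambda^*)-G(\lambda^K))/\sigma$. □

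### 4.4. Algorithm 2 with $\varphi=\pi/2$

Since $\alpha(\pi/2)=4/\pi^2$ and $\omega(\pi/2)=1/\pi$, Theorem 4.2 gives the following.

**Corollary 4.2.** *In the setting of Theorem 4.2 with $\varphi=\pi/2$,*

$$\nu(\tilde x^K)\le\pi(1+\eta)^3\frac{LR}{N^2},\qquad G^*-G(\lambda^K)\le\frac{\pi^2}4(1+\eta)^6\frac{LR^2}{N^2}.$$

*Remark* 4.3. For $\varphi>0$, the point $\tilde x^K$ is also close to $x^*$. Inequality (4.4) with $\lambda=\lambda^*$ gives $\sum_kc_k^2w_k(\mathcal L(x^k,\lambda^*)-G^*)\le R^2/2$, and all terms are nonnegative. By Lemma 2.3,

$$\sigma\|\tilde x^K-x^*\|^2\le R^2\tan(\varphi_{K-1})/W_K.$$

This distance is $O(N^{-3/4})$ for $\varphi=\pi/2$, and $O(1/N)$ for each fixed $\varphi\in(0,\pi/2)$. For instance, $\varphi=3/2$ keeps the order $1/N$ and has infeasibility constant $1/\omega(3/2)<3.15$.

## 5. Matching lower bounds

By an *$N$-step method* we mean a deterministic procedure that is given $A,b,\sigma,R$ and $\lambda^0$, and that may request $x(\lambda)$ and $f(x(\lambda))$ at $N$ points $\lambda\in\mathbb R^m$. It has no other access to $f$ or $\mathcal X$. On every instance it returns $\hat\lambda\in\Lambda$ and $\hat x\in\mathcal X$.

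The instances below use the orthogonal-gradient construction of Drori [7], written in primal form. The case $\varphi=0$ of (5.1) is essentially his theorem. We add a cotangent profile and a coordinate that the constraints do not involve.

**Theorem 5.1.** *Fix $\sigma,L,R>0$ and $\varphi\in[0,\pi/2]$. For every $N$-step method and each of the inequalities*

$$\alpha(\varphi)\big(G^*-G(\hat\lambda)\big)+\omega(\varphi)^2\frac{N^2}L\nu(\hat x)^2\ge(1-o(1))\frac{LR^2}{N^2},\tag{5.1}$$

$$\nu(\hat x)\ge(\pi-o(1))\frac{LR}{N^2},\tag{5.2}$$

$$\|\hat x-x^*\|\ge(1-o(1))\frac{\|A\|R}{\sigma N},\tag{5.3}$$

*there is an equality constrained instance of (1.1) on which that inequality holds. The instance has $m=2N+2$, $n=m+1$, modulus $\sigma$, $\|A\|^2=\sigma L$, $\lambda^0=0$, and a saddle point with $\|\lambda^*\|=R$. The $o(1)$ terms depend only on $N$ and $\varphi$.*

*Proof.* Replacing $(f,A)$ by $(\sigma f,sA)$, with $b=0$, multiplies multipliers by $\sigma/s$, dual values by $\sigma$, and $\nu$ by $s$. We may therefore assume $\sigma=L=1$. Take $A=[I_m\ \ 0]$ and $b=0$, and first let $\varphi>0$.

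*The instances.* Let $\chi=\varphi/(N+2)$, and set

$$h_i=\gamma\cot(i\chi)\quad(1\le i\le N+2),\qquad r_i=h_i-h_{i+1}\quad(1\le i\le N+1).$$

The constant $\gamma>0$ is determined by $\sum_{i=1}^{N+1}h_i^2/r_i=R^2$. Choose $h_0=r_0\in(0,h_{N+1}]$. For orthonormal $u_1,\dots,u_{N+1}\in\mathbb R^m$, define

$$\xi_0=(0,\pm\sqrt{r_0}),\qquad \xi_i=(\sqrt{r_i}\,u_i,0)\quad(i\ge1),$$

$$\mathcal X=\operatorname{conv}\{\xi_0,\dots,\xi_{N+1}\},\qquad f(x)=\tfrac12\|x\|^2-\sum_{i=0}^{N+1}\frac{h_i}{r_i}\langle\xi_i,x\rangle.$$

For $x=\sum_i\zeta_i\xi_i\in\mathcal X$ we have

$$\mathcal L(x,\lambda)=\sum_{i=0}^{N+1}\Big(\tfrac12r_i\zeta_i^2-h_i\zeta_i+\zeta_i\lambda^\top A\xi_i\Big).$$

The only feasible point is $x^*=\xi_0$. It minimizes $\mathcal L(\cdot,\lambda^*)$ on $\mathcal X$ for $\lambda^*=\sum_{i\ge1}h_iu_i/\sqrt{r_i}$. Thus $(x^*,\lambda^*)$ is a saddle point, $\|\lambda^*\|=R$, and $G^*=-r_0/2$.

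*The answers to the queries.* Suppose that $1\le j\le N$ and $\lambda\perp u_j,\dots,u_{N+1}$. The derivative of $\mathcal L$ in $\zeta_j$ is $r_j\zeta_j-h_j\le-h_{j+1}$. If $\zeta_i>0$ for some $i>j$ or for $i=0$, the derivative in $\zeta_i$ is $r_i\zeta_i-h_i>-h_{j+1}$. Moving weight from $\xi_i$ to $\xi_j$ then decreases $\mathcal L$. Hence $x(\lambda)\in\operatorname{conv}\{\xi_1,\dots,\xi_j\}$, and the answer depends only on $u_1,\dots,u_j$.

After the $j$th query, choose $u_j$ orthogonal to the first $j$ queries and to $u_1,\dots,u_{j-1}$. After the output, choose $u_{N+1}$ orthogonal to all queries, to $u_1,\dots,u_N$, and to $\hat\lambda$. This is possible because $m=2N+2$. Finally, choose the sign in $\xi_0$ so that $\langle\hat x,\xi_0\rangle\le0$. All answers are consistent with the resulting instance.

We have $G(\hat\lambda)\le\mathcal L(\xi_{N+1},\hat\lambda)=r_{N+1}/2-h_{N+1}$. Also, $\hat x\in\mathcal X$ has $\zeta_0=0$, so its remaining weights sum to one. Using the Cauchy–Schwarz inequality for the second bound, we find

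$$G^*-G(\hat\lambda)\ge h_{N+1}-\frac{r_{N+1}+r_0}2,\qquad \nu(\hat x)^2\ge\Big(\sum_{i=1}^{N+1}\frac1{r_i}\Big)^{-1},\qquad\|\hat x-x^*\|^2\ge r_0.\tag{5.4}$$

*The constants.* Put $\bar\omega(\varphi)=\varphi^{-2}\int_0^\varphi\cos^2t\,dt$, so that $\bar\omega=\omega+\alpha\cot\varphi$. We have

$$r_i=\frac{\gamma\sin\chi}{\sin(i\chi)\sin((i+1)\chi)},\qquad 1\le\frac{\sin((i+1)\chi)}{\sin(i\chi)}\le1+\frac1i.$$

Comparison with Riemann sums gives

$$\sum_{i=1}^{N+1}\frac1{r_i}=(1+o(1))\frac{\omega N^2}\gamma,\qquad R^2=\sum_{i=1}^{N+1}\frac{h_i^2}{r_i}=(1+o(1))\gamma\bar\omega N^2.$$

Take $r_0=r_{N+1}$. The first bound in (5.4) then equals $h_{N+2}=\gamma\cot\varphi$. The left side of (5.1) is thus at least

$$(1-o(1))\gamma(\alpha\cot\varphi+\omega)=(1-o(1))\gamma\bar\omega=(1-o(1))R^2/N^2.$$

For $\varphi=\pi/2$ we have $\omega=\bar\omega=1/\pi$, and the second bound in (5.4) gives (5.2).

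Finally,

$$h_{N+1}\ge h_{N+2}=(1+o(1))\frac{\cot\varphi}{\bar\omega(\varphi)}\frac{R^2}{N^2},$$

and $\cot\varphi/\bar\omega(\varphi)\to1$ as $\varphi\downarrow0$. Let the angle in the construction tend to zero sufficiently slowly with $N$. The choice $r_0=r_{N+1}$ then gives (5.1) for $\varphi=0$, and the choice $r_0=h_{N+1}$ gives (5.3). □

## 6. Conclusions and future work

We have strengthened the $O(1/k^2)$ estimate of Tao and Yuan to a family of joint bounds for the dual residual and the infeasibility, each asymptotically sharp in the oracle model of Section 5. The best leading constants are 1 for the dual residual, 1 for the distance to the solution, and $\pi$ for the infeasibility. The upper bounds hold for equality and inequality constraints, and they are attained without $\sigma$, $\|A\|$ or function values.

The constants 1 and $\pi$ come from different members of the family, and we do not know whether a single run can attain both. It is also open how far the relative error $O(N^{-1/4}\log N)$ can be reduced without function values. We have not tested the methods numerically, and their behavior for moderate $N$ remains to be studied.
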